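# CURVED STEPS AND A SQUARE ROOT BOUND FOR THE GLOBAL NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(x)=0$ be a square system whose Jacobian is $L$-Lipschitz near the level set of the starting point $x_0$ and has an inverse bounded by $K$ on that set. Damped Newton methods reach the region of quadratic convergence in $O(h)$ iterations, where $h=LK^2\|F(x_0)\|$. For every such polynomial system of degree $d$ in $n$ unknowns, we show that curved steps along a randomly bent path need only $O(n^{7/2}d\sqrt h\,\log h)$ iterations in expectation, each of polynomial cost. For other smooth systems the bound has one further term. The exponent $1/2$ cannot be lowered. This holds unconditionally for smooth systems, and under the strong exponential time hypothesis for computing the root connected to $x_0$ of a quadratic system. If $K$ bounds the inverse only along the Newton path, the same hypothesis shows that the classical exponent $1$ is optimal.

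**1. Introduction.** Our subject is the system of equations

$$F(x)=0, \tag{1.1}$$

where $F:\Re^n\to\Re^n$ is smooth, with Jacobian $J(x)$. An important case comes from minimizing $f(x)$ subject to $c(x)=0$. With $A=\nabla c$, the equations

$$\nabla f(x)+A(x)\lambda=0,\qquad c(x)-\mu\lambda=0 \tag{1.2}$$

are the Lagrange conditions when $\mu=0$. When $\mu>0$ they describe the stationary points of the penalty function $p_\mu=f+\|c\|^2/(2\mu)$.

Far from a solution, Newton's method must take short steps. Suppose that $\|J^{-1}\|\le K$ on the level set of $\|F\|$ determined by $x_0$, and that $J$ is $L$-Lipschitz. Put

$$\delta=\|F(x_0)\|,\qquad h=LK^2\delta. \tag{1.3}$$

The Newton path $F(x(t))=(1-t)F(x_0)$ has length at most $K\delta$, and the linear model can be trusted over a distance of order $1/(LK)$. This leads to $O(h)$ iterations before quadratic convergence begins (see Deuflhard [8], Nesterov [16], Polyak and Tremba [18], and the recent analysis [22]). The condition number is likewise squared in the continuation bound of Shub and Smale [20]. Recent complexity results for equality constrained optimization [9], [11] concentrate instead on the dependence on the accuracy.

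Higher order models give partial improvements. For quadratic $F$, cubic regularization [17] applied to $\|F\|^2$ gives a bound of order $(h\kappa)^{1/2}$, where $\kappa=K\sup\|J\|$. Since $\kappa\ge\sqrt h$ when $L=\|D^2F\|$, that bound is never below $h^{3/4}$. Tensor methods [2] save evaluations, but their analysis does not bound the work spent on the nonconvex subproblems.

Coleman and Yuan [6] attacked short steps by a local change of variables, which bends each step along the current level set of the constraints. In one experiment it reduced the iteration count from 1170 to 11. Their convergence theory does not quantify this gain. We ask how much curved steps can gain in the worst case when each step must be computable in polynomial time.

For (1.1) the answer is a square root. Our algorithm needs $O(n^{7/2}d\sqrt h\log h)$ iterations in expectation on every polynomial system of degree $d$ that satisfies the assumptions above. No bound on $\|J\|$ is required. If $F$ is not a polynomial but $\|D^{p+1}F\|\le M$, then $d$ is replaced by $p$ and $K\delta(MK)^{1/p}$ is added to $\sqrt h$. The earlier bounds are free of $n$, so ours is better when $h$ exceeds a fixed power of $n$. Note that $h$ can be exponentially large even for quadratic systems.

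The algorithm follows a random neighbor of the Newton path. If $F(x)$ is uniformly distributed in a ball, then $x$ has density proportional to $|\det J(x)|$. This density cancels the denominator in Cramer's rule for $J^{-1}$. An integral inequality for polynomials then shows that $J^{-1}$ stays bounded in a large *complex* neighborhood of most points. At such points the power series of $F^{-1}$ gives a long curved step.

Several ingredients are known. The truncated series of the inverse is Euler's method, which Shub and Smale [19] analyzed for one complex polynomial with random starting points. Random homotopy parameters go back to Chow, Mallet-Paret and Yorke [5]. Beltrán and Pardo [1] and Lairez [15] average along paths whose points have a known distribution, and obtain bounds for random complex systems. Here the system is real and fixed, and only the algorithm is random.

Unmarked norms are Euclidean norms or the norms they induce. Section 2 describes the algorithm, and section 3 proves the iteration bound. Section 4 treats local convergence and system (1.2). Section 5 contains the lower bounds, and section 6 discusses limitations.

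**2. Algorithm.** Fix an integer $p\ge2$ and bounds $K$, $L$, $M$ as in Assumption 3.1 below. For a polynomial system of degree $d\ge 2$ we take $p=d$ and $M=0$. After enlarging $L$ if necessary, we have $h\ge2$. Set

$$q=5+\lceil\log_2h\rceil,\qquad \eta=2^{-q}\delta,\qquad\text{so that}\qquad LK^2\eta\le 1/32. \tag{2.1}$$

We first define the change of variables. Let $T_x$ be the Taylor polynomial of $F$ of degree $p$ at the current point $x$. For $e\in\Re^n$ there is a unique formal series $\sum_{k\ge1}d_k\tau^k$ satisfying $T_x(x+\sum d_k\tau^k)=F(x)+\tau e$. Its coefficients are

$$d_1=J(x)^{-1}e,\qquad d_k=-J(x)^{-1}\,[\tau^k]\,T_x\Big(x+\sum_{j<k}d_j\tau^j\Big)\quad(k\ge2),$$

where $[\tau^k]$ extracts a coefficient. Define

$$u(e)=x+d_1+\dots+d_q. \tag{2.2}$$

To move the value of $F$ to a target $y^+$, we compute

$$e_0=y^+-F(x),\qquad e_{j+1}=e_j+y^+-F(u(e_j)),\qquad x^+=u(e_q). \tag{2.3}$$

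This takes one factorization of $J(x)$. The remaining work is polynomial in $n$, $q$ and the cost of evaluating $F$ and $T_x$.

The two curves of [6] are the lowest order cases of this construction. Apply it to the map $x\mapsto(c(x),Z^Tx)$, where $Z$ is an orthonormal basis of the null space of $A^T$ at the current point. Formula (2.3) of [6] is then the series with two terms. Formula (2.2) of [6] is the series with one term, followed by one correction.

Next we choose the targets. Let $y_0=F(x_0)$, draw $\theta$ uniformly from the unit ball, and put

$$s(t)=\tfrac12\delta\min\{t,1-t\},\qquad y(t)=(1-t)y_0+s(t)\theta,\qquad 0\le t\le1. \tag{2.4}$$

This path joins $y_0$ to $0$ by two segments. Its speed is at most $3\delta/2$, and

$$\|y(t)\|\le\delta-t\delta/2. \tag{2.5}$$

Steps that start at $t\in(0,1)$ are measured in a local norm. With $s=s(t)$, let

$$\rho=\min\{\sqrt{s/L},\ (MK)^{-1/p},\ Ks\},\qquad \|v\|_x^2=\frac{\|J(x)v\|^2}{s^2}+\frac{\|v\|^2}{\rho^2}. \tag{2.6}$$

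The middle entry is omitted if $M=0$. We use the same norm for complex $v$. A curved step is accepted if

$$\|F(x^+)-y^+\|\le\eta\qquad\text{and}\qquad\|x^+-x\|_x\le1/4. \tag{2.7}$$

Otherwise the parameter interval is halved. One call of `Advance` in Figure 2.1 counts as one iteration.

```
Draw θ;  x := Advance(x0, 0, 1);  continue from x with Newton's method.

Advance(x, t, t+):
    if t+ - t = 2^(1-q)
        return x - J(x)^(-1) (F(x) - y(t+));
    end;
    if t > 0
        compute x+ from (2.3) with y+ = y(t+);
        if (2.7) holds, return x+;
    end;
    t' := (t + t+)/2;
    return Advance(Advance(x, t, t'), t', t+);
```

Figure 2.1: *Algorithm* 2.1

**3. Global Convergence.** We first show that the algorithm is correct for every $\theta$. We then bound the probability that a curved step is rejected. The following assumption is in force throughout sections 3 and 4.

ASSUMPTION 3.1. *The map $F$ is $p+1$ times continuously differentiable. Let $\Omega$ be the connected component of $\{x:\|F(x)\|\le\delta\}$ that contains $x_0$.*

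1. *$J(x)$ is nonsingular and $\|J(x)^{-1}\|\le K$ on $\Omega$.*
2. *$\|D^2F\|\le L$ at all points within distance $1/(LK)$ of $\Omega$.*
3. *$\|D^{p+1}F\|\le M$ on $\Omega$.*

The first lemma is a standard lifting argument.

LEMMA 3.1. *$F$ maps $\Omega$ bijectively onto the ball $\|y\|\le\delta$, and the inverse $g$ is $K$-Lipschitz. In particular, $x_*=g(0)$ is the only root in $\Omega$.*

*Proof.* For $\|y\|\le\delta$, solve $x'=J(x)^{-1}(y-y_0)$ with $x(0)=x_0$. The value $F(x(\tau))$ moves along the segment from $y_0$ to $y$. Hence $x(\tau)$ stays in the closed set $\Omega$, has bounded speed, and exists on $[0,1]$. The map $g(y)=x(1)$ is a continuous right inverse of $F$. Its image is compact, and is open in $\Omega$ by the inverse function theorem. The image therefore equals $\Omega$. Finally, $g'=J^{-1}$. ∎

LEMMA 3.2. *Let $x\in\Omega$ and $\|F(x)\|\le\delta-s/2$. If $v$ is real and $\|v\|_x\le r\le1/4$, then the segment from $x$ to $x+v$ lies in $\Omega$, and*

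$$\|F(x+v)-F(x)\|\le\tfrac32rs,\qquad (1-r)\|\cdot\|_x\le\|\cdot\|_{x+v}\le(1+r)\|\cdot\|_x .$$

*Proof.* While the segment remains in $\Omega$, the value of $F$ changes by at most $rs+L\rho^2r^2/2\le 3rs/2<s/2$. Thus the segment cannot leave $\Omega$. For any $w$,

$$\|(J(x+v)-J(x))w\|/s\le Lr\rho\|w\|/s\le r\|w\|/\rho\le r\|w\|_x .$$

The comparison of norms follows from the triangle inequality. ∎

LEMMA 3.3. (a) *Let $x\in\Omega$, $\|F(x)-y\|\le4\eta$ and $\|y\|\le\delta-\eta$. Then $x^+=x-J(x)^{-1}(F(x)-y)$ lies in $\Omega$, and*

$$\|F(x^+)-y\|\le\tfrac12LK^2\|F(x)-y\|^2\le\eta/4 .$$

(b) *Whenever Algorithm 2.1 reaches a parameter value $t$, its current point satisfies $x\in\Omega$ and $\|F(x)-y(t)\|\le\eta$.*

*Proof.* (a) The estimate follows from Taylor's theorem and (2.1). It gives $\|F(x^+)\|\le\delta$. Both $x^+$ and $g(F(x^+))$ lie within $5K\eta$ of $x$. On that ball $\|J(x)^{-1}J(\cdot)-I\|\le5/32$, so $F$ is injective there. Hence $x^+=g(F(x^+))\in\Omega$.

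(b) We use induction over the steps. On an interval of length $2^{1-q}$ the target moves by at most $3\eta$, so (2.5) and part (a) apply. A curved step is attempted only when $s(t)\ge2\eta$. In that case (2.5) gives $\|F(x)\|\le\delta-s/2$. If the step is accepted, Lemma 3.2 and (2.7) give the claim. ∎

For the next four lemmas fix $t\in(0,1)$, and with it $s$ and $\rho$. Put $a=1/(100n)$ and

$$X(\alpha)=g\big(\{y:\|y-(1-t)y_0\|\le\alpha s\}\big).$$

Since $\|(1-t)y_0\|\le\delta-2s$, Lemma 3.2 applies at every point of $X(3/2)$. For $z\in X(1+2a)$, let $E_z$ be the real ellipsoid $\|x-z\|_z\le a$. Let $E_z'$ be the concentric ellipsoid smaller by the factor $1-1/(2n)$. We write $|N|_z$ for the norm of a matrix $N$ as a map from $\|\cdot\|$ to $\|\cdot\|_z$.

LEMMA 3.4. *Let $z\in X(1+2a)$. Let $x\in\Re^n$ and $w\in\mathbb C^n$ both lie within $2a$ of $z$ in the norm $\|\cdot\|_z$. Then*

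$$\|T_x'(w)-T_z'(w)\|\le\frac1{400nK}.$$

*In particular, this bound holds for $\|J(x)-T'_z(x)\|$.*

*Proof.* The segment from $z$ to $x$ lies in $\Omega$. As the center $\bar z$ moves along it, the derivative of $T'_{\bar z}(w)$ telescopes to

$$D^{p+1}F(\bar z)\,[\,x-z,\ (w-\bar z)^{p-1},\ \cdot\,]\,/\,(p-1)!.$$

Each complex argument increases the norm of a real multilinear map by a factor of at most $\sqrt2$. With $R=2a\rho$, the difference is therefore at most

$$\sqrt2\,MR^p(2\sqrt2)^{p-1}/(p-1)!\le6MR^p\le24a^2/K\le 1/(400nK).$$

For the last statement take $w=x$. ∎

We next need a weighted Bernstein inequality. Inequalities of this kind are well known (see [7]). We include a proof because we need arbitrary norms and explicit dependence on $n$.

LEMMA 3.5. *Let $P$ be a polynomial in $n$ variables of degree at most $D$, with values in a finite dimensional complex normed space. If $r\le1/(3n^{3/2}D)$, then*

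$$\int_{\|\xi\|\le1-1/(2n)}\ \sup_{v\in\mathbb C^n,\ \|v\|\le r}\|P(\xi+v)-P(\xi)\|\,d\xi\ \le\ 6n^{3/2}Dr\int_{\|\xi\|\le1}\|P(\xi)\|\,d\xi .$$

*Proof.* Write points of the unit sphere of $\Re^{n+2}$ as $(\xi,\sigma_1,\sigma_2)$. The uniform measure on this sphere projects to the uniform measure on the ball $\|\xi\|\le1$.

The operator $R_{jk}=\sigma_k\partial_{\xi_j}-\xi_j\partial_{\sigma_k}$ generates a plane rotation and does not increase degrees. Along an orbit of this rotation, a polynomial of degree at most $D$ is a trigonometric polynomial of degree at most $D$. By the interpolation formula of M. Riesz [21, Chapter X], its derivative is a fixed combination of its translates, with coefficients of total modulus $D$. Hence $R_{jk}$ has norm at most $D$ on these polynomials in $L^1$ of the sphere.

Put $\zeta=\sigma_1+i\sigma_2$. For a polynomial $Q(\xi)$ we have $(R_{j1}+iR_{j2})(\zeta^kQ)=\zeta^{k+1}\partial_jQ$. Also $|\zeta|^2=1-\|\xi\|^2$ on the sphere. Thus, for every multi-index $\alpha$,

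$$\int_{\|\xi\|\le1}(1-\|\xi\|^2)^{|\alpha|/2}\|\partial^\alpha P\|\,d\xi\le(2D)^{|\alpha|}\int_{\|\xi\|\le1}\|P\|\,d\xi .$$

On the smaller ball, $1-\|\xi\|^2\ge1/(2n)$. Summing the Taylor expansion of $P$ gives the factor $\exp(2nDr\sqrt{2n})-1$, which is at most $6n^{3/2}Dr$. ∎

Call $\bar x\in X(1)$ *$r$-regular* if $r\le a$ and there is a $z\in X(1+2a)$ such that $\bar x\in E_z$ and

$$|T_z'(w)^{-1}|_z\le8K/\rho\qquad\text{for all } w\in\mathbb C^n \text{ with } \|w-\bar x\|_z\le r. \tag{3.1}$$

The next lemma is the main step. Its bound does not involve $K$.

LEMMA 3.6. *The probability that $g(y(t))$ is not $r$-regular is at most $8000\,n^{7/2}p\,r$.*

*Proof.* We may assume $r\le1/(300n^{7/2}p)$, since otherwise the bound exceeds one. Let $d\nu=|\det J(x)|\,dx$ on $\Omega$. By Lemma 3.1, $F$ carries $\nu$ to Lebesgue measure. Hence $\nu(X(\alpha))=\alpha^n\nu(X(1))$. The probability in question is $\nu(S)/\nu(X(1))$, where $S\subset X(1)$ is the set of points that are not $r$-regular.

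Fix $z\in X(1+2a)$. The polynomials $Q=\det T_z'$ and $P=\operatorname{adj}T_z'$ have degree at most $np$. For $x\in E_z$, the inequality $\rho\le Ks$ gives $|J(x)^{-1}|_x\le\sqrt2K/\rho$. Lemmas 3.2 and 3.4 then yield

$$0.99\le\frac{|Q(x)|}{|\det J(x)|}\le1.01,\qquad |P(x)|_z\le\frac{2K}{\rho}\,|Q(x)|. \tag{3.2}$$

Let $o_Q(x)$ and $o_P(x)$ be the suprema of $|Q(w)-Q(x)|$ and $|P(w)-P(x)|_z$ over complex $w$ with $\|w-x\|_z\le r$. If $o_Q(x)\le|Q(x)|/2$ and $o_P(x)\le(2K/\rho)|Q(x)|$, then Cramer's rule gives (3.1) at $x$. Consequently

$$|Q|\le2\,o_Q+\frac{\rho}{2K}\,o_P\qquad\text{on } S\cap E_z'.$$

Map $E_z$ affinely onto the unit ball, and apply Lemma 3.5 with radius $r/a$ and $D=np$. We obtain

$$\int_{S\cap E_z'}|Q|\le600\,n^{7/2}p\,r\int_{E_z}\Big(2|Q|+\frac\rho{2K}|P|_z\Big).$$

By (3.2), this implies

$$\nu(S\cap E_z')\le\vartheta\,\nu(E_z),\qquad\vartheta=2000\,n^{7/2}p\,r. \tag{3.3}$$

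We now integrate (3.3) over $z\in X(1+2a)$ against $dz/\operatorname{vol}E_z$, and use Lemma 3.2 to estimate the total weight of each point $x$.

Let $x\in S$. Every $z$ with $\|z-x\|_x\le a(1-\frac1{2n})/(1+a)$ lies in $X(1+2a)$, has $x\in E_z'$, and satisfies $\operatorname{vol}E_z\le(1-a)^{-n}\operatorname{vol}E_x$. The weight of $x$ on the left side is therefore at least

$$\Big(1-\frac1{2n}\Big)^n\Big(\frac{1-a}{1+a}\Big)^n\ge\frac13 .$$

On the right side, $x\in E_z$ implies $x\in X(1+4a)$. It also implies $\|z-x\|_x\le(1+a)a$ and $\operatorname{vol}E_z\ge(1-a)^n\operatorname{vol}E_x$, with $E_x$ defined by the same formula. The weight of $x$ there is at most $((1+a)/(1-a))^n\le1.03$. Fubini's theorem gives

$$\nu(S)\le3.09\,\vartheta\,(1+4a)^n\nu(X(1))\le4\vartheta\,\nu(X(1)).\qquad∎$$

LEMMA 3.7. *Let $\eta\le\Delta\le\delta$, and suppose that $\bar x=g(y(t))$ is $r$-regular with $r=90K\Delta/\rho$. Let $x\in\Omega$, $\|F(x)-y(t)\|\le\Delta$ and $\|y^+-y(t)\|\le2\Delta$. Then the point $x^+$ of (2.3) satisfies*

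$$\|F(x^+)-y^+\|\le\eta/10,\qquad\|x^+-x\|_x\le1/40 .$$

*Proof.* Take $z$ as in (3.1). Let $\mathcal B$ be the complex ball $\|w-\bar x\|_z\le r$, and put $\omega=9K/\rho$, so that $r=10\omega\Delta$. By (3.1) and Lemma 3.4, $|J^{-1}|_z\le\omega$ at the real points of $\mathcal B$. Following $g$ along the segment from $y(t)$ to $F(x)$ shows that $\|x-\bar x\|_z\le\omega\Delta$. A second use of Lemma 3.4 gives $|T_x'(w)^{-1}|_z\le\omega$ on all of $\mathcal B$.

For complex $e$ with $\|e\|<9\Delta$, the solution of $w'=T_x'(w)^{-1}e$, $w(0)=x$, stays in $\mathcal B$ up to time one. Write its endpoint as $x+d(e)$. Then $d$ is holomorphic, real for real $e$, and $\omega$-Lipschitz into $\|\cdot\|_z$. Moreover,

$$T_x(x+d(e))=F(x)+e .$$

Let $e$ be real with $\|e\|\le4\Delta$. The function $\tau\mapsto d(\tau e)$ has norm at most $r$ for $|\tau|\le2$, and its Taylor coefficients are the $d_k$ of section 2. Cauchy's estimate gives

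$$\|u(e)-x-d(e)\|_z\le2^{-q}r .$$

In particular $u(e)\in\mathcal B$. On the real part of $\mathcal B$ we have $\|Jv\|\le2s\|v\|_z$. Since $s\le\delta/4$ and $r\le1/100$, it follows that

$$F(u(e))=F(x)+e+\Phi(e)+\xi(e),\qquad\|\xi(e)\|\le\eta/100,$$

where $\Phi(e)=(F-T_x)(x+d(e))$. Here $\Phi(0)=0$. Lemma 3.4, used twice, gives $\|J-T_x'\|\le1/(200K)$ on the real part of $\mathcal B$. So $\Phi$ has Lipschitz constant at most $\rho\omega/(200K)\le1/20$.

Iteration (2.3) now reads $e_{j+1}=e_0-\Phi(e_j)-\xi(e_j)$, with $\|e_0\|\le3\Delta$. By induction, $\|e_j\|\le4\Delta$. The errors $\epsilon_j=\|F(u(e_j))-y^+\|=\|e_{j+1}-e_j\|$ satisfy $\epsilon_0\le\delta$ and $\epsilon_j\le\epsilon_{j-1}/20+\eta/50$. Hence $\epsilon_q\le\eta/10$. Finally, both $x$ and $x^+$ lie in $\mathcal B$, so $\|x^+-x\|_x\le(1+2a)2r\le1/40$. ∎

THEOREM 3.1. *Under Assumption 3.1, the call* `Advance`$(x_0,0,1)$ *returns a point $x\in\Omega$ with $LK^2\|F(x)\|\le1/32$. It never uses more than $64h$ iterations. Its expected number of iterations is at most*

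$$C\,n^{7/2}p\,\Big(\sqrt h+K\delta\,(MK)^{1/p}\Big)\log h, \tag{3.4}$$

*where $C$ is an absolute constant. For a polynomial system of degree $d\ge2$, the expected number is at most $Cn^{7/2}d\sqrt h\log h$.*

*Proof.* The first claim follows from Lemma 3.3(b) and (2.1). The calls form a binary tree with fewer than $2^q\le64h$ nodes. The number of nodes is one plus twice the number of intervals that are halved.

Consider an interval of length $2^{-k}$, where $k\le q-2$, with left endpoint $t=j2^{-k}>0$. Put $\Delta=2^{-k}\delta$ and $m_j=\min\{t,1-t\}$. By Lemmas 3.3 and 3.7, this interval can be halved only if $g(y(t))$ is not $(90K\Delta/\rho)$-regular. The value of $t$ is fixed, so Lemma 3.6 bounds the probability of that event by $O(n^{7/2}pK\Delta/\rho)$. By (2.6),

$$\frac{K\Delta}\rho\le2^{-k}\Big(\sqrt{2h/m_j}+K\delta(MK)^{1/p}+2/m_j\Big).$$

The sum of the right side over $0<j<2^k$ is at most $4\sqrt h+K\delta(MK)^{1/p}+4k$. The interval with $j=0$ contributes one more halving. There are fewer than $q$ values of $k$, and $q=O(\log h)=O(\sqrt h)$. This proves (3.4). ∎

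For quadratic systems with rational data, each iteration can also be carried out in polynomially many bit operations. Here $\Phi=0$, so we may take $x^+=u(e_0)$, which requires $q$ rational linear solves. Truncating $\theta$ toward zero so that the targets move by at most $\eta$ preserves the hypotheses of Lemma 3.7, because $\Delta\ge4\eta$. The margins in Lemmas 3.3(a) and 3.7 allow each new point to be rounded to polynomially many bits, since $\|J\|\le\|J(x_0)\|+2LK\delta$ on $\Omega$.

**4. Local Quadratic Convergence.** The point delivered by Theorem 3.1 needs no further damping.

THEOREM 4.1. *Under Assumption 3.1, the Newton iterates $x_k$ started from that point remain in $\Omega$ and converge quadratically to $x_*$. After $k$ steps, $\|x_k-x_*\|\le2^{-2^k}/(LK)$.*

*Proof.* Apply Lemma 3.3(a) repeatedly with $y=0$. The numbers $LK^2\|F(x_k)\|$ start at or below $1/32$, and each is at most the square of the one before. Lemma 3.1 gives $\|x_k-x_*\|\le K\|F(x_k)\|$. Taylor's theorem gives $\|x_{k+1}-x_*\|\le\frac12KL\|x_k-x_*\|^2$. ∎

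COROLLARY 4.2. *Let $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ be polynomial of degree at most $d$, with $d\ge2$, and let $\mu\ge0$. Suppose that system (1.2) satisfies Assumption 3.1 from $(x_0,\lambda_0)$. After an expected $O((n+m)^{7/2}d\sqrt h\log h)$ iterations, Algorithm 2.1 converges quadratically to a solution of (1.2). This is a stationary point of $p_\mu$ if $\mu>0$, and a Lagrange point if $\mu=0$.*

*Proof.* System (1.2) is square and has degree at most $d$ in $(x,\lambda)$. Apply Theorems 3.1 and 4.1. ∎

**5. Lower Bounds.** We first show, without any complexity hypothesis, that the exponent $1/2$ cannot be lowered for smooth systems. The proof combines a hidden tube, as in [12], with a random chain, as in [4].

THEOREM 5.1. *There are constants $C_2,C_3,\dots$ with the following property. For every integer $\ell\ge4$ there is a distribution of systems satisfying Assumption 3.1, with*

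$$n=O(\log\ell),\qquad\delta=1/10,\qquad K=O(\ell),\qquad\|D^kF\|\le C_k\quad(k\ge2).$$

*A randomized algorithm that evaluates $F$ and all its derivatives at no more than $\ell/2-1$ points finds an $x$ with $\|F(x)\|\le\delta/2$ with probability at most $1/3$.*

*Proof.* Let $\gamma_1,\gamma_2,\dots$ be independent uniform unit vectors in $\Re^{n-1}$, and let $\gamma_j=0$ for $j\le0$. On $[j,j+1]$, let $\gamma(t)$ move from $\gamma_j$ to $\gamma_{j+1}$ along their segment, using a fixed smooth weight that is constant near the endpoints. Using a radial cutoff, choose a smooth $\psi$ with $\psi(v)=v$ for $\|v\|\le1/8$, and with $\psi$ equal to a fixed unit vector for $\|v\|\ge1/4$. Put $x_0=0$ and

$$F(t,v)=\big(\delta(1-t/\ell),\ \psi(v-\gamma(t))\big).$$

The derivative bounds are independent of $n$ and $\ell$. On $\Omega$ we have $\|v-\gamma(t)\|\le\delta$, and therefore $\|J^{-1}\|=O(\ell)$.

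Count the output as a last query. Consider the run in which the $i$th query, whenever it has $t\ge i$, is answered as though $\psi$ took its constant value. In this run the $i$th query depends only on $\gamma_1,\dots,\gamma_{i-1}$ and the algorithm's own randomness.

If $t\ge i$, one of the two vectors that form $\gamma(t)$ has weight at least $1/2$. Given the other, the event $\|v-\gamma(t)\|\le1/4$ confines it to a ball of radius $1/2$. This has probability $e^{-\Omega(n)}$. For a suitable $n=O(\log\ell)$, none of these events occurs with probability at least $2/3$, and then the run is the true one. A successful output would be such an event, since it has $t\ge\ell/2$ and $\|v-\gamma(t)\|\le1/4$. ∎

These systems have $h=O(\ell^2)$, so they require $\Omega(\sqrt h)$ evaluations. For each fixed $p$, Theorem 3.1 solves them in $\ell^{1+1/p}(\log\ell)^{O(1)}$ iterations.

A quadratic system is revealed by one evaluation of its derivatives, so there the lower bound must concern running time. We use the strong exponential time hypothesis [13] in its randomized form.

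ASSUMPTION 5.1. *For every $\gamma>0$ there is a $k$ such that no randomized algorithm decides satisfiability of $k$-CNF formulas in $N$ variables in time $O(2^{(1-\gamma)N})$.*

By [3], the hypothesis is unchanged if the formulas are promised to have at most one satisfying assignment. Hardness of computing the endpoint of a prescribed homotopy is known in other settings [10]. Our concern is the exponent of $h$. The chain of rotations below is related to Nesterov's Chebyshev–Rosenbrock function [14].

THEOREM 5.2. *Suppose Assumption 5.1 holds, and let $\gamma>0$. An input consists of a quadratic map $F$, a point $x_0$, bounds $K$ and $L\ge\|D^2F\|$, and a tolerance $\epsilon$, all rational and of total length $S$. No randomized algorithm finds, with probability $2/3$, a point within $\epsilon$ of the end of the Newton path*

(a) *in time $S^{O(1)}h^{1/2-\gamma}$ on all inputs that satisfy Assumption 3.1, or*

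(b) *in time $S^{O(1)}h^{1-\gamma}$ on all inputs whose Newton path exists and satisfies $\|J^{-1}\|\le K$.*

*Proof.* Take a $k$-CNF formula in $N\ge32$ variables with at most one satisfying assignment. Below, $P$ denotes a polynomial in $N$ that depends only on $k$ and may increase a bounded number of times.

*Step 1: a curve that visits every assignment.* Put $b=\lceil\log_2N\rceil$, $m=\lceil N/b\rceil$ and $B=2^b+2$. Then $B^m\le P2^N$. Split the variables into $m$ blocks of size $b$, fixing any padding variables by unit clauses. The base $B$ digits $1,\dots,B-2$ encode the assignments of a block. The digits $0$ and $B-1$ are called void. Consider the curve

$$z_j=\exp(2\pi iB^{j-1}t),\qquad j=0,\dots,m+1. \tag{5.1}$$

For $1\le j\le m$, the $j$th digit of $t$ tells which of $B$ equal arcs contains $z_j$. The first $m$ digits are constant on cells of length $B^{-m}$, and $z_{m+1}$ makes one turn per cell.

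For a set $U$ of digits, let $\chi_U$ be a real trigonometric polynomial with rational coefficients and values in $[0,1]$ that approximates the indicator of the corresponding arcs. We require a prescribed inverse polynomial accuracy at points at least $B^{-2}$ of a turn from all arc endpoints. A Fejér mean of polynomial degree, shrunk slightly toward $1/2$ and rounded, has these properties. Define

$$\beta=\prod_{j=1}^m\chi_{\{1,\dots,B-2\}}(z_j)\prod_{\text{clauses}}\Big(1-\prod_{\text{literals } l}\chi_{U(l)}(z_{j(l)})\Big),$$

where $j(l)$ is the block of $l$, and $U(l)$ is the set of digits that falsify $l$.

At the midpoint of a cell, digit $m$ is read accurately, and so is every digit followed by a nonvoid digit. Thus either all digits are read accurately, or the last void digit is and makes $\beta$ small. With sufficient accuracy in the $\chi_U$, the value of $\beta$ at a midpoint is within $1/10$ of $1$ if the cell encodes a satisfying assignment. Otherwise it is within $1/10$ of $0$. Put

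$$\Gamma=1-(1-\operatorname{Re}z_{m+1})\beta+i\operatorname{Im}z_{m+1}.$$

On the curve (5.1), $\Gamma$ is real only at endpoints and midpoints of cells. It equals $1$ at the endpoints and $1-2\beta$ at the midpoints. Its Lipschitz constant in the variable $B^mt$ is at most $P$, so $|\Gamma|\ge1/P$ for all real $t$. For $0\le t\le1$, it crosses the negative real axis once if the formula is satisfiable, and never otherwise. The continuous square root of $\Gamma$ that starts at $1$ therefore ends at $-1$ or $1$, respectively.

*Step 2: the system.* In the complex unknowns $z_0,\dots,z_{m+1},w$, consider the square real system

$$\begin{aligned}
\delta\,(1-\operatorname{Im}z_0/\sigma)&=0,\\
|z_j|^2-1&=0\qquad(0\le j\le m+1),\\
\operatorname{Im}\big(z_{j+1}\overline{z_j^B}\big)&=0\qquad(0\le j\le m),\\
w^2-\Gamma&=0 .
\end{aligned}\tag{5.2}$$

Here $\sigma$ is a rational approximation of $\sin(2\pi/B)$, and $\delta$ will be a sufficiently small inverse polynomial. The polynomials $P$ in Step 3 do not depend on $\delta$.

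We make the system quadratic by adding unknowns. The powers of $z_j$ are defined by $v_{j,l}-z_jv_{j,l-1}=0$, with $v_{j,1}=z_j$. Each $\chi_U(z_j)$ is affine in the real and imaginary parts of these powers. The products in $\beta$ are formed one factor at a time, with one new unknown and equation for each. Then $S\le P$ and $L\le P$.

Start from $z_j=w=1$, with exact values of the added unknowns. Only the first residual is nonzero, and it equals $\delta$. The Newton path is a reparametrization of (5.1), with $w$ the continuous square root of $\Gamma$. Polynomially many correct bits in $\sigma$ make it end where $|\Gamma-1|\le1/10$. A point within $1/2$ of its end therefore decides the formula, through the sign of $\operatorname{Re}w$.

*Step 3: the inverse Jacobian.* On $\Omega$ every residual is at most $\delta$, so $\big||z_j|-1\big|\le\delta$. The added unknowns are within $P\delta$ of their exact values, because they come from polynomially many multiplications by numbers of modulus at most $1+P\delta$.

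By the third line of (5.2) and the connectedness of $\Omega$, arguments $\theta_j$ of the $z_j$ can be chosen with $|\theta_{j+1}-B\theta_j|\le P\delta$. Put $t=\theta_{m+1}/(2\pi B^m)$. Backward induction on $j$ shows that every $z_j$ is within $P\delta$ of its value (5.1). For small $\delta$, Step 1 now gives $|w|\ge1/P$. The first equation and connectedness give $\operatorname{Re}z_0\ge1/2$.

Assign level $j$ to $z_j$ and its powers, and level $m+1$ to all other unknowns. Assign to each equation the largest level that occurs in it. The Jacobian is block triangular in this order.

Consider the linearized equations at a point of $\Omega$, with right sides of modulus at most $4B^j$ at level $j$. Denote the unknown increments by dots. The two equations for $z_0$ give $|\dot z_0|\le P/\delta$. The equations for the powers give

$$|\dot v_{j,B}|\le(1+P\delta)B|\dot z_j|+PB^j .$$

The two equations for $z_{j+1}$ prescribe $\operatorname{Re}(\dot z_{j+1}\bar z_{j+1})$ and $\operatorname{Im}(\dot z_{j+1}\bar v_{j,B})$, and we have $|v_{j,B}-z_{j+1}|\le P\delta$. Hence they have a unique solution, and

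$$|\dot z_{j+1}|\le(1+P\delta)B|\dot z_j|+PB^{j+1}.$$

Choose $\delta$ so that also $mP\delta\le1$. The remaining increments are obtained by substitution and one division by $2w$. We conclude that

$$\text{every increment of level } j \text{ has modulus at most } PB^j/\delta. \tag{5.3}$$

In particular, Assumption 3.1 holds with $K=N^{O(1)}2^N$, so that $h=N^{O(1)}4^N$. An algorithm as in (a) would decide the formula in time $N^{O(1)}2^{(1-2\gamma)N}$ for every $k$. This contradicts Assumption 5.1.

*Step 4: rescaling.* Let $r_j$ be the largest power of two not exceeding $B^{-j/2}$. Multiply each unknown of level $j$ by $r_j$, and each equation of level $j$ by $r_j^2$. An equation of level $j$ involves only unknowns of level at most $j$, so its second derivatives do not increase. The new Newton path is the image of the old one.

A right side of norm one for the new linearized system has modulus at most $4B^j$ at level $j$ of the old system. By (5.3), the new increments of level $j$ are at most $PB^{j/2}/\delta$. Along the Newton path we may therefore take $K=N^{O(1)}2^{N/2}$, which gives $h=N^{O(1)}2^N$. With $\epsilon=r_{m+1}/2$, an algorithm as in (b) would decide the formula in time $N^{O(1)}2^{(1-\gamma)N}$. This is again a contradiction. ∎

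**6. Concluding Remarks.** Under Assumption 5.1, the cost of finding the end of the Newton path of a quadratic system is now determined, up to polynomial factors in the input length. It is $h^{1+o(1)}$ when the Jacobian is controlled only along the path, as ordinary continuation attains. It is $h^{1/2+o(1)}$ when the Jacobian is controlled on the whole level set. The classical analysis gives $O(h)$ in both cases. Curved steps along a random path make use of the stronger assumption.

Several questions remain open. We do not expect the factor $n^{7/2}$ to be sharp, and we have not tested the algorithm numerically. We have not shown that the second term in (3.4) is necessary for a fixed $p$. Theorem 5.2 concerns the root connected to $x_0$, and other roots may be easier to find.

Finally, Lemma 3.6 uses the fact that the system is square. It covers underdetermined constraints $c(x)=0$ when they can be completed to a square system satisfying Assumption 3.1, for example by fixing the control variables of a control problem. It does not cover them under the full rank assumption of [6] alone.
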